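# A FIXED TRANSPORT COST CAN BE ALMOST VOLUME-OPTIMAL, BUT NOT EXACTLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal transport from a Gaussian reference turns balls into prediction regions with exact coverage. For the quadratic cost, these regions can be larger than the highest-density regions. We ask what can be gained by choosing another cost, once for a whole class of targets. We consider all twisted costs, the standard class for which optimal plans are invertible maps. None is exactly volume-optimal: at each coverage level there are two densities on the unit cube such that every twisted cost fails on one of them. For $C^2$ costs, the relative excess volume is at least a constant times $(1+\kappa)^{-2}$, where $\kappa$ is a condition number of the cost. In dimension $d\ge2$, every twisted cost also has unbounded volume ratio on elliptical targets. Nevertheless, the gap can be made arbitrarily small. Let $d\ge2$, and take an $L^1$-compact class of densities that are positive on the same set. We construct one smooth twisted cost whose regions are within a factor $1+\varepsilon$ of the minimum volume, for every target in the class and every level in $[\varepsilon,1-\varepsilon]$. For classes lying between two positive integrable envelopes, such costs exist for all $\varepsilon$ if and only if the class is totally bounded in $L^1$. All results concern population transports.

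## 1 INTRODUCTION

Changing the cost of a transport problem changes the volume of the prediction region and leaves its coverage intact. Let $T$ be the optimal map, for a cost $c(u,y)$, from $\mu_U=\mathcal N(0,\mathrm I_d)$ to a target with density $f$. If $B$ is the centered ball of mass $p=1-\alpha$, then

$$\mathcal C=T(B)\qquad\text{satisfies}\qquad\int_{\mathcal C}f=p$$

whatever the cost. The smallest set with this property is a highest-density region (HDR) of $f$.

Anonymous (2027) proved that the quadratic cost misses the HDR on an open interval of levels for non-Gaussian, non-spherical elliptical targets with finite second moment. They corrected the map by a measure-preserving rearrangement trained for the target. Their theorem leaves open whether the fault lies with the quadratic cost or with optimal transport itself.

The question matters when one cost must serve many targets. This is the situation in regression, where the conditional law changes with the covariate. There is an evident obstacle: an HDR is found by ranking points according to their density, and $f$ is not an argument of $c(u,y)$. We show that this obstacle rules out exact optimality but not approximate optimality. A fixed cost can force the optimal plan to record the density of the target in small displacements, and then use that record to rank the points.

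Our contributions are as follows:

- We prove that no twisted cost is volume-optimal for both of two explicit targets, and we bound the gap from below for $C^2$ costs. For $d\ge2$, every twisted cost has unbounded volume ratio on elliptical targets (Section 3).
- For $d\ge2$, we construct one smooth twisted cost that is volume-optimal up to $1+\varepsilon$ on any given $L^1$-compact class of densities positive on a common set, at all levels in $[\varepsilon,1-\varepsilon]$ (Section 4).
- For classes between two positive integrable envelopes, we show that total boundedness in $L^1$ is also necessary (Section 4).

**Related work.** Transport quantiles (Chernozhukov et al., 2017; Hallin et al., 2021) and their conformal versions (Thurin et al., 2025; Kondratyev et al., 2026) use the quadratic cost. The closest works to ours are Anonymous (2027) and Zhang et al. (2026). The latter learn a Mahalanobis cost that minimizes volume, and observe that a metric tuned to an elliptical target recovers its HDRs. In both works the correction is fitted to the target. Our lower bounds hold for all twisted costs, and our construction fixes the cost before the member of the class is known.

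Inverse optimal transport recovers a cost from observed couplings (Peyré et al., 2026). Toneian (2026) represents parametrized minimization problems as transport problems with one Borel cost, by encoding the parameter in specially built marginals. In our setting the marginals are prescribed, and the cost must be smooth and twisted.

Several of our tools are borrowed. We compare potentials as in the uniqueness proof of McCann (1995). We pass from potentials to their gradients by semiconcavity, as in stability theory (Berman, 2021; Delalande & Mérigot, 2023). Extracting independent noise from a fine scale is the usual way to approximate couplings by maps (Beiglböck & Lacker, 2018). Our upgrade from weak to strong convergence is in the spirit of Visintin (1984).

## 2 PREDICTION REGIONS FROM A GENERAL COST

Throughout, $\mu_U=\mathcal N(0,\mathrm I_d)$ has density $f_U$, and $B_r$ is the closed centered ball of radius $r$. The radius $r_p$ is defined by $\mu_U(B_{r_p})=p$. We write $\mu_f$ for the law with density $f$, and $\Pi(\nu,\nu')$ for the set of couplings of $\nu$ and $\nu'$.

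A cost $c\in C^1(\mathbb R^d\times\mathbb R^d)$ is **twisted** if $y\mapsto\nabla_uc(u,y)$ is injective for every $u$ and $u\mapsto\nabla_yc(u,y)$ is injective for every $y$. Quadratic and Mahalanobis costs are twisted. To avoid moment assumptions, we call a plan **$c$-optimal** if its support is $c$-cyclically monotone. This means that

$$\sum_ic(u_i,y_i)\le\sum_ic(u_i,y_{i+1})$$

for every finite cycle of points $(u_i,y_i)$ in the support. The next lemma is standard (see Villani, 2009, Ch. 10). We prove this form of it in Appendix A.

**Lemma 1 (Optimal maps).** *Let $c$ be twisted, and let $\nu,\nu'$ be absolutely continuous finite measures of equal mass. There is at most one $c$-optimal plan in $\Pi(\nu,\nu')$, and it is induced by an a.e.-invertible map. If $c$ is bounded, this plan exists and minimizes $\int c\,d\pi$.*

Let $T$ be the $c$-optimal map from $\mu_U$ to $\mu_f$. The prediction region and the minimum volume at level $p$ are

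$$\mathcal C_p^c(f):=\{y:f(y)>0,\ \|T^{-1}(y)\|\le r_p\},\qquad v_f(p):=\inf\{\operatorname{Vol}(H):\mu_f(H)\ge p\}.$$

By the bathtub principle (Lieb & Loss, 2001, Thm. 1.14), the infimum is attained by a superlevel set of $f$, completed if necessary by part of a level set. The function $v_f$ is finite, nondecreasing and convex on $[0,1)$. We measure efficiency by

$$\mathcal R_c(f,p):=\frac{\operatorname{Vol}(\mathcal C^c_p(f))}{v_f(p)}\ \ge1,$$

and set $\mathcal R_c(f,p)=\infty$ if no $c$-optimal plan exists.

## 3 NO TWISTED COST IS VOLUME-OPTIMAL

Fix $p\in(0,1)$ and let $\mathcal Y=[0,1]^d$. Define

$$H_1=\{y\in\mathcal Y:y_1\le p/2\},\qquad H_2=\{y\in\mathcal Y:y_1\ge1-p/2\},\qquad b=\frac{1-p}{1-p/2},$$

and

$$f_i=2\cdot\mathbb 1_{H_i}+b\,\mathbb 1_{\mathcal Y\setminus H_i},\qquad i=1,2.\tag{1}$$

The two densities are mirror images, and $H_i$ is the HDR of $f_i$ at level $p$. For a $C^2$ cost and a radius $R$, put

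$$\Lambda_c=\max_{B_R\times\mathcal Y}\max\{|c|,\|D^2_{uu}c\|\},\qquad\lambda_c=\inf_{u\in B_R,\ y\ne y'\in\mathcal Y}\frac{\|\nabla_uc(u,y)-\nabla_uc(u,y')\|}{\|y-y'\|}.$$

The condition number of $c$ is $\kappa(c)=\Lambda_c/\lambda_c\in(0,\infty]$.

**Theorem 2 (Two targets defeat every twisted cost).** *Let $d\ge1$ and $p\in(0,1)$, and let $f_1,f_2$ be given by (1).*

*(i) Every twisted cost satisfies $\max_i\mathcal R_c(f_i,p)>1$.*

*(ii) There are $R,a_0>0$, depending only on $d$ and $p$, such that every twisted $C^2$ cost satisfies*

$$\max_i\mathcal R_c(f_i,p)\ge1+\frac{a_0}{(1+\kappa(c))^2}.$$

*Proof outline.* The full proof is in Appendix B. *(1)* A $c$-optimal map stays $c$-optimal when its source is reweighted. *(2)* Give the reference the weight $1/2$ on $B_{r_p}$ and $1/b$ elsewhere. A volume-optimal map for either target sends this reweighted reference to the uniform law on the cube. *(3)* By uniqueness the two maps would coincide, although one sends the ball to $H_1$ and the other to $H_2$. A stability estimate in place of uniqueness gives (ii).

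**Remark 3 (Smooth targets).** The jump in (1) is not the cause. Let $d\ge2$, and let $S$ be a volume-preserving diffeomorphism equal to the identity outside a ball $B$. Take $f_1=f_U$ and $f_2=f_U\circ S\ne f_1$. Suppose that a twisted cost were volume-optimal for both at all levels. Its optimal maps would satisfy $f_i(T_iu)=f_U(u)$ a.e., so both would preserve Lebesgue measure on $B$. Lemma 1 would give $T_1=T_2$ on $B$, and hence $f_1=f_2$. Thus exactness already fails for the standard Gaussian together with an arbitrarily small smooth perturbation of it.

We next turn to the elliptical class studied by Anonymous (2027).

**Theorem 4 (Unbounded ratio on elliptical targets).** *Let $d\ge2$ and $p\in(0,1)$, and let $c$ be twisted. There is a positive definite matrix $\Sigma$ such that the densities $f_\delta$ of*

$$p\,\mathcal N(0,\delta^2\Sigma)+(1-p)\,\mathcal N(0,\Sigma)$$

*satisfy $\mathcal R_c(f_\delta,p)\to\infty$ as $\delta\downarrow0$.*

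These targets have a continuous, strictly decreasing profile and moments of all orders. Theorem 4 therefore extends the suboptimality on that class from the quadratic cost to every twisted cost, at any prescribed level and with an unbounded ratio. The proof is in Appendix C.

## 4 APPROACHING VOLUME OPTIMALITY WITH ONE COST

Theorem 2 suggests that there might be a positive gap valid for all twisted costs. For $d\ge2$ there is none, on its two targets or on much larger classes.

### 4.1 THE CLASSES THAT ONE COST CAN SERVE

For a Borel set $\mathcal Y\subseteq\mathbb R^d$, let $\mathcal D(\mathcal Y)$ be the set of probability densities that are positive a.e. on $\mathcal Y$ and vanish elsewhere.

**Theorem 5 (An almost volume-optimal cost).** *Let $d\ge2$, let $\mathcal P\subseteq\mathcal D(\mathcal Y)$ be compact in $L^1$, and let $\varepsilon\in(0,1/2)$. There are an integer $K$ and bounded $C^\infty$ maps $\Phi,\Psi:\mathbb R^d\to\mathbb R^K$ such that the cost*

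$$c(u,y)=\|\Phi(u)-\Psi(y)\|^2\tag{2}$$

*is twisted, has $\det D^2_{uy}c\ne0$ everywhere, and satisfies*

$$\mathcal R_c(f,p)\le1+\varepsilon\qquad\text{for all }f\in\mathcal P\text{ and all }p\in[\varepsilon,1-\varepsilon].$$

The set $\mathcal Y$ may be unbounded, and the HDRs may be disconnected or have holes. The theorem covers the Lipschitz densities on a cube with a given Lipschitz constant and a given positive lower bound. By Scheffé's lemma, it also covers every pointwise continuous family of positive densities with a compact parameter set, such as a compact family of Student laws or Gaussian mixtures.

In regression, suppose that $f_{Y|X}(\cdot\mid x)\in\mathcal P$ for every $x$. Then the single cost (2) gives exact conditional coverage and almost minimal volume at every $x$, with no rearrangement step.

Compactness is the right hypothesis.

**Theorem 6 (Characterization).** *Let $d\ge2$. Let $g_-\le g_+$ be integrable functions that are positive on $\mathcal Y$ and vanish elsewhere. Let $\mathcal P$ be a set of probability densities with $g_-\le f\le g_+$. The following are equivalent.*

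*(a) For every $\varepsilon\in(0,1/2)$ there is a twisted cost $c$ with $\mathcal R_c(f,p)\le1+\varepsilon$ for all $f\in\mathcal P$ and all $p\in[\varepsilon,1-\varepsilon]$.*

*(b) The set $\mathcal P$ is totally bounded in $L^1$.*

Theorems 5 and 6 are proved in Appendices E and F.

**Remark 7 (Role of the dimension).** The condition $d\ge2$ cannot be dropped. If $d=1$ and $c$ is twisted, then $\partial_uc(u,\cdot)$ is strictly monotone, in a direction that does not depend on $u$. The optimal map is then monotone, and the region is the equal-tailed interval. For the exponential law, every twisted cost gives length $\log\frac{1+p}{1-p}$, whereas $v_f(p)=\log\frac1{1-p}$.

### 4.2 HOW THE COST READS THE TARGET

Write $u=(u_1,u')$ and $y=(y_1,y')$. For $\rho_U,\rho_Y>0$ define

$$V=\{u:\|u'\|_\infty<\rho_U\},\qquad W=\{y:(1+y_1^2)\|y'\|_\infty<\rho_Y\}.$$

Since $d\ge2$, the set $W$ has finite volume. It increases to $\mathbb R^d$ as $\rho_Y\to\infty$.

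The next proposition says that a fixed cost can imitate a cost that depends on finitely many moments of the target. It also keeps the prediction region inside $W$. This is essential, because a small mass sent to the tails could occupy a very large volume.

**Proposition 8 (Imitating a target-dependent cost).** *Let $d\ge2$ and $0<r<\rho_U$. Let $\mathcal P$ be an $L^1$-compact set of densities with $\mu_f(W^{\mathrm c})\le\frac12\mu_U(V^{\mathrm c})$ for all $f\in\mathcal P$. Let $A:\mathbb R^d\to[0,1]$ and $E:\mathbb R^d\to[0,1]^N$ be Borel maps that vanish outside $V$ and $W$, respectively. Let $F:[0,1]\times[0,1]^N\times\mathbb R^N\to[0,\infty)$ be bounded and Lipschitz, and put*

$$m_f=\int E\,d\mu_f,\qquad J_f(\pi)=\int F\big(A(u),E(y),m_f\big)\,d\pi(u,y).$$

*For every $\delta>0$ there is a twisted cost of the form (2), with $\det D^2_{uy}c\neq0$, whose optimal plans $\pi_f\in\Pi(\mu_U,\mu_f)$ satisfy, for every $f\in\mathcal P$:*

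*(a) $\pi_f(B_r\times W^{\mathrm c})=0$;*

*(b) $J_f(\pi_f)\le J_f(\pi)+\delta$ for every $\pi\in\Pi(\mu_U,\mu_f)$ with $\pi(V\times W^{\mathrm c})=0$.*

*Proof outline.* The full proof is in Appendix D. *(1)* Suppose that $u$ and $y$ carry independent noises $\xi$ and $\xi'$ with a common law, and set $D=E(y)+(\xi'-\xi)/\sigma$. Under every coupling, $D$ has mean $m_f$. A large strictly convex penalty on $D$ therefore forces $D\approx m_f$, so the cost may use $D$ in place of the unknown $m_f$. *(2)* For small $\sigma$, imposing $D=m_f$ puts almost no constraint on the coupling of $u$ and $y$. *(3)* The noises can be read from the fine structure of $u$ and $y$, and all labels can be coded by one scalar on each side. *(4)* A cost that depends on these two scalars becomes twisted after an arbitrarily small bilinear perturbation.

To obtain Theorem 5, we let $m_f$ be a histogram of $f$ and let $J_f$ approximate the volume, averaged over a grid of levels.

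## 5 CONCLUSION

We have determined how far the volume-suboptimality of optimal transport extends beyond the quadratic cost. Every twisted cost fails to be exact on two explicit targets, and for $d\ge2$ every twisted cost has unbounded ratio on elliptical targets. Yet for $d\ge2$, one smooth twisted cost is almost optimal on any compact class of densities positive on a common set. Between positive integrable envelopes, the classes that can be served to arbitrary accuracy are exactly the totally bounded ones.

**Limitations.** The construction establishes what is possible and is not a practical method. Its costs oscillate rapidly, and we give no upper bound on $K$ or on $\kappa(c)$. Theorem 2 shows that $\kappa(c)$ must grow at least like $\varepsilon^{-1/2}$ on any class containing its two targets, but we do not know whether this exponent is sharp. We make no finite-sample efficiency claim.

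## A OPTIMAL MAPS FOR TWISTED COSTS

We use the Rockafellar–Rüschendorf theorem (Santambrogio, 2015, Thm. 1.37). For a continuous real-valued cost, every nonempty $c$-cyclically monotone set lies in a contact set

$$\{(u,y):\varphi(u)+\psi(y)=c(u,y)\},$$

where $\varphi,\psi:\mathbb R^d\to\mathbb R\cup\{-\infty\}$ are upper semicontinuous and $\varphi(u)+\psi(y)\le c(u,y)$ everywhere. We call $(\varphi,\psi)$ potentials.

*Proof of Lemma 1.*

*Step 1: contact sets are graphs.* For large integers $n$, the function

$$\varphi_n(u)=\inf_{y\in B_n}\{c(u,y)-\psi(y)\}$$

is finite and locally Lipschitz. If $(u,y)$ is a contact point with $y\in B_n$, then $c(\cdot,y)-\varphi_n$ attains its minimum at $u$. For a.e. $u$, all the $\varphi_n$ are differentiable at $u$. At such a point $\nabla_uc(u,y)=\nabla\varphi_n(u)$, which determines $y$. Symmetrically, a.e. $y$ determines $u$. Hence a $c$-optimal plan is induced by an a.e.-invertible map.

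*Step 2: a comparison inequality.* Let $T_1,T_2$ be $c$-optimal maps from $\nu$ to two measures with the same null sets. Let $(\varphi_i,\psi_i)$ be their potentials and $\chi=\psi_1-\psi_2$. For $\nu$-a.e. $u$ all the terms below are finite, and

$$0\le c(u,T_2u)-\varphi_1(u)-\psi_1(T_2u)\le\chi(T_1u)-\chi(T_2u)=:\Delta(u).\tag{3}$$

For the second inequality, substitute $\varphi_1(u)=c(u,T_1u)-\psi_1(T_1u)$ and use $c(u,T_2u)-c(u,T_1u)\le\psi_2(T_2u)-\psi_2(T_1u)$.

*Step 3: uniqueness and existence.* If the two targets coincide, then $\chi\circ T_1\ge\chi\circ T_2$ and the two sides have the same law. So $\Delta=0$ a.e. By (3), $(u,T_2u)$ is a contact point of $(\varphi_1,\psi_1)$, and Step 1 gives $T_2=T_1$ a.e. For a bounded continuous cost, a minimizer exists and has $c$-cyclically monotone support (Santambrogio, 2015, Thms. 1.7 and 1.38). □

## B THE TWO-TARGET LOWER BOUND

*Proof of Theorem 2.* We may assume that both optimal maps $T_1,T_2$ exist. Put

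$$B=B_{r_p},\qquad\mathcal C_i=\mathcal C_p^c(f_i),\qquad\varepsilon=\max_i\mathcal R_c(f_i,p)-1.$$

Below, $C$ denotes constants that depend only on $d$ and $p$.

*Step 1: reweighting.* The sets $\mathcal C_i$ and $H_i$ have equal $\mu_{f_i}$-mass, so $2\operatorname{Vol}(H_i\setminus\mathcal C_i)=b\operatorname{Vol}(\mathcal C_i\setminus H_i)$. The excess volume is therefore $(1-b/2)\operatorname{Vol}(\mathcal C_i\setminus H_i)$. It is at most $\varepsilon p/2$, and $b<1$, so

$$\operatorname{Vol}(\mathcal C_i\setminus H_i)\le\varepsilon.\tag{4}$$

Let $\nu=\big(\tfrac12\mathbb 1_B+\tfrac1b\mathbb 1_{B^{\mathrm c}}\big)\mu_U$. The measure $(T_i)_\#\nu$ has density $b/2$ on $\mathcal C_i\setminus H_i$, density $2/b$ on $H_i\setminus\mathcal C_i$, and density $1$ on the rest of $\mathcal Y$. Consequently

$$\|(T_i)_\#\nu-\mathbb 1_{\mathcal Y}\|_{L^1}\le2\varepsilon.\tag{5}$$

If $\varepsilon=0$, both maps are $c$-optimal from $\nu$ to the uniform law on $\mathcal Y$. Lemma 1 gives $T_1=T_2$, and hence $H_1=H_2$ a.e., which is false. This proves (i).

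*Step 2: the comparison defect is small.* For (ii) we may assume $0<\varepsilon\le p/8$. Choose $R\ge r_p+2$ with $(8/b)\mu_U(B_R^{\mathrm c})\le p/4$.

Let $G_i$ be the set of $y$ such that $(u,y)$ lies in the support of the $i$-th plan for some $u\in B_R$, and let $G=G_1\cap G_2$. For such a pair and any $y'\in\mathcal Y$,

$$\psi_i(y')\le\psi_i(y)+c(u,y')-c(u,y)\le\psi_i(y)+2\Lambda_c.$$

Thus $\chi$ oscillates by at most $4\Lambda_c$ on $G$.

We have $\mu_{f_i}(G_i^{\mathrm c})\le\mu_U(B_R^{\mathrm c})$ and $f_j\le(2/b)f_i$ for all $i,j$. Together with (4), this shows that the set

$$Z=\{u\in B:T_iu\in G\cap H_i\text{ for }i=1,2\}$$

has $\mu_U(Z)\ge p-p/4-2\varepsilon\ge p/2$. In particular $\operatorname{Vol}(Z)\ge p/2$.

Let $\tilde\chi$ be $\chi$ clipped to the interval $[\inf_G\chi,\sup_G\chi]$. By (3), $\tilde\chi\circ T_1-\tilde\chi\circ T_2$ is nonnegative, and it equals $\Delta$ on $Z$. Integrating it against $\nu$ and using (5) gives $\int_Z\Delta\,d\nu\le8\Lambda_c\varepsilon$. The density of $\nu$ is bounded below on $B$, so

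$$\int_Z\Delta(u)\,du\le C\Lambda_c\varepsilon.\tag{6}$$

*Step 3: from potentials to maps.* On $B_R$ define

$$\bar\varphi(u)=\inf_{y\in\mathcal Y}\{c(u,y)-\psi_1(y)\}.$$

This function is continuous, oscillates by at most $2\Lambda_c$, and equals $\varphi_1$ a.e. Let $s\in(0,1]$ and let $e$ be a signed coordinate vector. For a.e. $u\in B_{r_p+1}$, Taylor's formula and (3) give

$$\begin{aligned}\bar\varphi(u+se)&\le\bar\varphi(u)+\Delta(u)+s\,e\cdot\nabla_uc(u,T_2u)+\Lambda_cs^2/2,\\ \bar\varphi(u-se)&\le\bar\varphi(u)-s\,e\cdot\nabla_uc(u,T_1u)+\Lambda_cs^2/2.\end{aligned}$$

Put $N_e(u)=2\bar\varphi(u)-\bar\varphi(u+se)-\bar\varphi(u-se)+\Lambda_cs^2$. The second inequality, applied to $e$ and $-e$, shows that $N_e\ge0$. Adding the two inequalities, for both signs of $e$, yields

$$s\,\big|e\cdot\big(\nabla_uc(u,T_1u)-\nabla_uc(u,T_2u)\big)\big|\le\Delta(u)+N_e(u).\tag{7}$$

Take a smooth $\zeta\ge0$ that equals $1$ on $B$ and is supported in $B_{r_p+1}$. Moving the second difference from $\bar\varphi$ onto $\zeta$ gives

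$$\int_BN_e\le\int\zeta N_e\le C\Lambda_cs^2.$$

On $Z$ we have $\|T_1u-T_2u\|\ge1-p$. Integrate (7) over $Z$, sum over the coordinates, and use (6):

$$s\,\lambda_c(1-p)\,p/2\le C\Lambda_c(\varepsilon+s^2).$$

The choice $s=\sqrt\varepsilon$ gives $1\le C\kappa(c)\sqrt\varepsilon$, which proves (ii). □

## C ELLIPTICAL TARGETS

*Proof of Theorem 4.* Fix $\Sigma$. Any centered ellipsoid has $\mu_{f_\delta}$-mass greater than $p$ once $\delta$ is small, so $v_{f_\delta}(p)\to0$. Suppose that the theorem fails for $c$. Then, for every $\Sigma$, there is a sequence $\delta\downarrow0$ along which the optimal plans exist and the volumes of the regions tend to zero.

*Step 1: a degenerate limit.* Fix a unit vector $e$, and let $\Sigma_n=n^{-2}(ee^\top+n^{-2}\mathrm I)$. Choose $\delta_n\le1/n$ so that the corresponding region has $\mathcal N(0,\Sigma_n)$-mass at most $1/n$. Let $(U,Y_n)$ follow the optimal plan. Along a subsequence, the law of $(U,nY_n)$ converges weakly to a plan $\pi$.

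Write $B=B_{r_p}$. The law of $nY_n$ restricted to the event $\{U\in B\}$ has mass $p$, and all but $1/n$ of this mass comes from the narrow component. Since $\mu_U(\partial B)=0$, the plan $\pi$ sends $B$ to $0$. It sends $B^{\mathrm c}$ to $(1-p)$ times the standard Gaussian law on the line $\mathbb Re$.

*Step 2: monotonicity in the limit.* Let $q(u)=-\nabla_yc(u,0)$, which is continuous and injective. Points of $\operatorname{supp}\pi$ are limits of points in the supports of the approximating laws. Multiplying the two-point monotonicity inequality by $n$ and passing to the limit gives

$$\big(q(u)-q(\tilde u)\big)\cdot(z-\tilde z)\ge0\qquad\text{for }(u,z),(\tilde u,\tilde z)\in\operatorname{supp}\pi.$$

Let $h=q\cdot e$, and let $h_-$ and $h_+$ be its minimum and maximum on $B$. We have $B\times\{0\}\subseteq\operatorname{supp}\pi$. So a point $(u,te)$ of the support has $h(u)\ge h_+$ if $t>0$, and $h(u)\le h_-$ if $t<0$.

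Both cases occur for $u\notin B$, and a.e. $u\notin B$ falls under one of them. By continuity, $h$ takes no value in $(h_-,h_+)$ on $B^{\mathrm c}$. This set is connected because $d\ge2$, so $h_-=h_+$. As $e$ was arbitrary, $q$ is constant on $B$. This contradicts injectivity. □

## D CONSTRUCTION OF THE COST

Fix a smooth probability density $\varrho$ on $\mathbb R^N$ supported in $[0,1]^N$. Let $\Omega=(-1,1)\times\mathbb R^{d-1}$ and $Q=(-1,1)^d$. We first show that a label and an independent noise can be read from a single scalar.

**Lemma 9 (Scalar coding).** *Let $d\ge2$, and let $\bar A:\Omega\to[0,1]^q$ be Borel and vanish outside $Q$. For $n\ge2$ there are functions $h_n\in C_c^\infty(\mathbb R^{d-1})$ and continuous curves*

$$\Gamma_n=(\theta_n,a_n,\xi_n):\mathbb R\to[0,1]\times[0,1]^q\times[0,1]^N$$

*with the following properties, where $s_n(x)=x_1+h_n(x')$.*

*(i) $\theta_n(s_n(x))=0$ if $x\notin Q$, and $\theta_n(s_n(x))=1$ if $\|x'\|_\infty\le1-1/n$.*

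*(ii) If $X$ has a density on $\Omega$, then $\mathbb E\|a_n(s_n(X))-\bar A(X)\|\to0$. Moreover, the law of $\Gamma_n(s_n(X))$ converges in Wasserstein-1 distance to the law of $(\mathbb 1_Q(X),\bar A(X),\xi)$, where $\xi\sim\varrho$ is independent of $X$. Both limits are uniform over $L^1$-compact sets of densities.*

*Proof.* Choose continuous maps $\bar A_n:\mathbb R^d\to[0,1]^q$, compactly supported in $Q$, with $\bar A_n\to\bar A$ in $L^1(Q)$. For each $n$ choose disjoint closed cubes

$$I_1,\dots,I_L\subset(-1+1/n,\,1-1/n)^{d-1},$$

with centers $z_1,\dots,z_L$. We take them to cover all but a volume $o(1)$ of $(-1,1)^{d-1}$, and to be so small that $\bar A_n(x_1,\cdot)$ varies by at most $1/n$ on each of them, for all $x_1$.

Let $h_n$ be smooth and supported in $(-1,1)^{d-1}$, with $h_n\ge3$ on $[-1+1/n,1-1/n]^{d-1}$ and $h_n=3l$ on $I_l$. Let $\theta_n$ be $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Then (i) holds.

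Define $a_n(s)=\sum_l\bar A_n(s-3l,z_l)$. The terms have disjoint supports. We have $a_n(s_n(x))=\bar A_n(x_1,z_l)$ for $x'\in I_l$, and $a_n(s_n(x))=0$ outside $Q$. This gives the first limit in (ii). By (i), also $\theta_n(s_n(X))\to\mathbb 1_Q(X)$ almost surely.

Let $\Xi:(0,1)\to[0,1]^N$ be a Borel map that pushes Lebesgue measure to $\varrho$. Approximate it in $L^1(0,1)$ by continuous $1$-periodic maps $\Xi_n$ with values in $[0,1]^N$, and set $\xi_n(s)=\Xi_n(ns)$. With probability tending to one, $h_n(X')$ is an integer, and then $\xi_n(s_n(X))=\xi_n(X_1)$.

For a Lipschitz function $g$, the functions $g\circ\xi_n$ are uniformly bounded and $1/n$-periodic, and their means tend to $\int g\varrho$. They therefore converge weak-$*$ in $L^\infty(\mathbb R)$ to this constant. Hence, for every bounded Borel function $\tilde g$,

$$\mathbb E\big[\tilde g(X)\,g(\xi_n(X_1))\big]\to\mathbb E[\tilde g(X)]\int g\varrho.$$

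This proves convergence in law, which on a compact space is Wasserstein-1 convergence.

Both quantities in (ii) are Lipschitz functions of the density of $X$ in the $L^1$ norm, with constants independent of $n$. The convergence is therefore uniform on compact sets. □

*Proof of Proposition 8.* We choose three parameters in turn: a weight $\gamma$, a signal size $\sigma\in(0,1]$, and a coding index $n$. None of them depends on $f$. We write $m=m_f$ and $\mu=\mu_f$.

*Step 1: a cost on labels.* Let $\ell(z)=\sqrt{1+\|z\|^2}$. Choose $\gamma$ so large that, for all $m\in[0,1]^N$, all $z\in\mathbb R^N$ and all $a,e$,

$$\gamma\ell(z)+F(a,e,z)\ge\gamma\ell(m)+\gamma\nabla\ell(m)\cdot(z-m)+F(a,e,m)-\delta/4.\tag{8}$$

Such a $\gamma$ exists. For $z$ in a small fixed neighborhood of $m$, (8) follows from the convexity of $\ell$ and the Lipschitz property of $F$. Outside this neighborhood, $\ell(z)-\ell(m)-\nabla\ell(m)\cdot(z-m)$ is bounded below by a positive constant, by strict convexity and compactness, while $F$ is bounded.

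Source labels are triples $(\theta,a,\xi)\in[0,1]\times[0,1]\times[0,1]^N$. Target labels are triples $(\theta',e,\xi')\in[0,1]\times[0,1]^N\times[0,1]^N$. Define

$$D=e+\frac{\xi'-\xi}{\sigma},\qquad k_0=\gamma\ell(D)+F(a,e,D),\qquad k=k_0+(2M+1)\,\theta(1-\theta'),$$

where $M=\max k_0$. The cost $k$ is Lipschitz, and $0\le k\le C/\sigma$ with $C$ independent of $\sigma$.

Let $\alpha$ be the law of $(\mathbb 1_V(U),A(U),\xi)$, and let $\beta_f$ be the law of $(\mathbb 1_W(Y),E(Y),\xi')$. Here $U\sim\mu_U$, $Y\sim\mu$, and $\xi,\xi'\sim\varrho$ are all independent. We write $\mathrm{OT}_k$ for the minimal transport cost.

*Step 2: the constraint $D=m$ is almost free.* We claim that, for $\sigma$ small enough,

$$\mathrm{OT}_k(\alpha,\beta_f)\le\gamma\ell(m)+J_f(\pi)+\delta/4\tag{9}$$

for all $f\in\mathcal P$ and all $\pi\in\Pi(\mu_U,\mu)$ with $\pi(V\times W^{\mathrm c})=0$.

For $\xi\in\mathbb R^N$, define the finite measure

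$$\mu^\xi(dy)=\varrho\big(\xi-\sigma(E(y)-m)\big)\,\mu(dy),$$

and let $\tilde\varrho(\xi)$ be its mass. Since $\int(E-m)\,d\mu=0$, Taylor's formula gives $|\tilde\varrho-\varrho|\le C\sigma^2$.

Let $\omega=\sigma\sqrt N\operatorname{Lip}(\varrho)$ and $G=\{\varrho\ge\omega\}\subseteq[0,1]^N$. For $\xi\in G$,

$$(\varrho(\xi)-\omega)\mu\le\mu^\xi\le(\varrho(\xi)+\omega)\mu.$$

For such $\xi$ we build a partial coupling $\pi^\xi$ of $\varrho(\xi)\mu_U$ and $\mu^\xi$ from three parts.

1. Take $(\varrho(\xi)-\omega)\pi$. This leaves $\omega\mu_U$ on the source side, and a measure bounded by $2\omega\mu$ on the target side.
2. The remaining target mass on $W^{\mathrm c}$ is at most $2\omega\mu(W^{\mathrm c})\le\omega\mu_U(V^{\mathrm c})$. Match all of it with a multiple of $\mu_U|_{V^{\mathrm c}}$, using a product measure.
3. The remaining target mass now lies in $W$. Match it with the remaining source mass, using the largest admissible multiple of their product.

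The family $\pi^\xi$ is measurable in $\xi$. Each $\pi^\xi$ has mass $\min\{\varrho(\xi),\tilde\varrho(\xi)\}$ and does not charge $V\times W^{\mathrm c}$. Parts 2 and 3 together have mass at most $\omega$.

Under the measure $\mathbb 1_G(\xi)\,d\xi\,\pi^\xi(du,dy)$, set $\xi'=\xi-\sigma(E(y)-m)$. The $(u,\xi)$-marginal is at most $\mu_U\otimes\varrho$. By the definition of $\mu^\xi$, the $(y,\xi')$-marginal is at most $\mu\otimes\varrho$.

On this partial coupling, $D=m$ and $\mathbb 1_V(u)(1-\mathbb 1_W(y))=0$. Its cost is therefore at most

$$\gamma\ell(m)+J_f(\pi)+\omega\sup F.$$

The unmatched mass is at most

$$\int_{G^{\mathrm c}}\varrho+\int_G|\varrho-\tilde\varrho|\le\omega\operatorname{Vol}\{0<\varrho<\omega\}+C\sigma^2=o(\sigma).$$

Couple it arbitrarily. Since $k\le C/\sigma$, this adds $o(1)$ to the cost, uniformly in $f$ and $\pi$. This proves (9). We now fix $\sigma$.

*Step 3: a twisted cost on $\mathbb R^d\times\mathbb R^d$.* The maps

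$$\Theta_U(u)=\big(\tanh u_1,\ u'/\rho_U\big),\qquad\Theta_Y(y)=\big(\tanh y_1,\ (1+y_1^2)\,y'/\rho_Y\big)$$

are diffeomorphisms of $\mathbb R^d$ onto $\Omega$. They send $V$ and $W$, respectively, onto $Q$.

Apply Lemma 9 to $A\circ\Theta_U^{-1}$ and to $E\circ\Theta_Y^{-1}$, and compose the resulting scalars with $\Theta_U$ and $\Theta_Y$. This gives bounded smooth functions $s_n(u)$ and $t_n(y)$, and labels

$$L_n(u)=\Gamma_n(s_n(u)),\qquad L_n'(y)=\Gamma_n'(t_n(y)).$$

By the Weierstrass theorem, there is a polynomial $k_n$ with

$$\big|k_n(s_n(u),t_n(y))-k(L_n(u),L'_n(y))\big|\le\frac1{2n}\qquad\text{for all }u,y.$$

Writing $x=\Theta_U(u)$ and $z=\Theta_Y(y)$, define

$$P(u)=\big(s_n(u),\tanh x_2,\dots,\tanh x_d\big),\qquad S(y)=\big(\tanh z_2,\ t_n(y),\ \tanh z_3,\dots,\tanh z_d\big).$$

These maps are bounded, smooth and injective, and their Jacobians are invertible. Note that the coding scalar is the first coordinate of $P$ and the second coordinate of $S$. Set

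$$\tilde c_n(u,y)=k_n\big(P_1(u),S_2(y)\big)-\epsilon_nP(u)\cdot S(y),$$

where $\epsilon_n>0$ is so small that

$$|\tilde c_n(u,y)-k(L_n(u),L_n'(y))|\le1/n\qquad\text{for all }u,y.\tag{10}$$

We have

$$\nabla_u\tilde c_n=DP^\top\big(\partial_1k_n(P_1,S_2)\,e_1-\epsilon_nS\big),\qquad\nabla_y\tilde c_n=DS^\top\big(\partial_2k_n(P_1,S_2)\,e_2-\epsilon_nP\big).$$

For fixed $u$, the first expression determines $S_2,\dots,S_d$, and then $S_1$. For fixed $y$, the second determines $P_j$ for $j\ne2$, and then $P_2$. Hence $\tilde c_n$ is twisted. Its mixed Hessian

$$DP^\top\big(\partial_{12}k_n\,e_1e_2^\top-\epsilon_n\mathrm I\big)DS$$

is invertible, because the middle factor is triangular.

Finally, $\tilde c_n$ is a finite sum of products of bounded smooth functions of $u$ and of $y$. So $\tilde c_n=-2\,\Phi(u)\cdot\Psi(y)$ for some bounded smooth maps $\Phi,\Psi$. The cost (2) differs from $\tilde c_n$ by a function of $u$ plus a function of $y$. It thus has the same optimal plans, the same twist property and the same mixed Hessian.

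*Step 4: proof of (b).* Let $\pi_f$ be the optimal plan for $\tilde c_n$. All $o(1)$ terms below are uniform in $f\in\mathcal P$ as $n\to\infty$.

By gluing, every coupling of the laws of $L_n(U)$ and $L'_n(Y)$ lifts to a coupling of $\mu_U$ and $\mu$. These laws converge uniformly to $\alpha$ and $\beta_f$ by Lemma 9, and $k$ is Lipschitz. With (10) and (9), this gives

$$\int k(L_n,L_n')\,d\pi_f\le\mathrm{OT}_k(\alpha,\beta_f)+o(1)\le\gamma\ell(m)+J_f(\pi)+\delta/4+o(1).$$

For a bound in the other direction, integrate (8) with $z=D$ and use $k\ge k_0$. The mean of $D$ depends only on the two marginals, so it equals $m+o(1)$. By the first limit in Lemma 9(ii), the integral of $F(a,e,m)$ equals $J_f(\pi_f)+o(1)$. Thus

$$\int k(L_n,L_n')\,d\pi_f\ge\gamma\ell(m)+J_f(\pi_f)-\delta/4+o(1).$$

The two bounds give (b) for large $n$.

*Step 5: proof of (a).* Let $W_n=\{y:\|\Theta_Y(y)'\|_\infty\le1-1/n\}$. By Lemma 9(i), the label $\theta'$ equals $1$ on $W_n$ and $0$ on $W^{\mathrm c}$. For large $n$, the label $\theta$ equals $1$ on $B_r$ and $0$ on $V^{\mathrm c}$.

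We have $\mu(W\setminus W_n)\to0$ uniformly on $\mathcal P$, so $\mu_U(V^{\mathrm c})+\mu(W_n)>1$ for large $n$. The support of $\pi_f$ therefore contains a point $(u_0,y_0)\in V^{\mathrm c}\times W_n$.

Suppose that it also contains a point $(u,y)\in B_r\times W^{\mathrm c}$. By (10),

$$\tilde c_n(u,y)+\tilde c_n(u_0,y_0)\ge2M+1-2/n,\qquad\tilde c_n(u,y_0)+\tilde c_n(u_0,y)\le2M+2/n.$$

For $n>4$ this contradicts cyclical monotonicity. □

## E FROM IMITATION TO VOLUME

*Proof of Theorem 5.*

*Step 1: levels and window.* The set $\mathcal P$ is uniformly integrable and tight. Hence

$$v_*=\inf_{f\in\mathcal P}v_f(\varepsilon)>0,\qquad\sup_{f\in\mathcal P}v_f(1-\varepsilon/2)<\infty.$$

By convexity, the functions $v_f$ share a Lipschitz constant $L$ on $[0,1-3\varepsilon/4]$.

Let $\tau=\varepsilon v_*/7$. Choose levels $\varepsilon=p_1<\dots<p_n=1-\varepsilon$ with gaps at most $\tau/L$. Set $r=r_{1-\varepsilon}$ and $\rho_U=r+1$. By tightness, we can take $\rho_Y$ so large that

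$$\beta:=\sup_{f\in\mathcal P}\mu_f(W^{\mathrm c})\le\min\Big\{\tfrac12\mu_U(V^{\mathrm c}),\ \frac\varepsilon4,\ \frac{\tau}{nL}\Big\}.$$

*Step 2: a histogram approximation of the volume.* There is $\eta>0$ such that

$$\operatorname{Vol}\{y\in W\cap\mathcal Y:f(y)<\eta\}\le\tau/n\qquad\text{for all }f\in\mathcal P.$$

Indeed, suppose that $f_j\to f$ in $\mathcal P$ and $\eta_j\to0$. For any $s>0$, the volume for $(f_j,\eta_j)$ is eventually at most

$$\operatorname{Vol}\{y\in W\cap\mathcal Y:f(y)<2s\}+\|f_j-f\|_1/s.$$

It therefore tends to zero, because $W$ has finite volume and $f>0$ a.e. on $\mathcal Y$. Compactness gives the claim.

Next, choose a partition $W^1,\dots,W^N$ of $W$ into Borel sets of positive volume such that the histograms

$$\bar f=\sum_j\frac{\mu_f(W^j)}{\operatorname{Vol}(W^j)}\,\mathbb 1_{W^j}\qquad\text{satisfy}\qquad\int_W|f-\bar f|\le\eta\tau/n\quad\text{for all }f\in\mathcal P.$$

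This is possible because averaging operators along refining generating partitions are $L^1$-contractions that converge strongly to the identity. They therefore converge uniformly on compact sets.

Define

$$A=\frac1n\sum_{i=1}^n\mathbb 1_{B_{r_{p_i}}},\qquad E=(\mathbb 1_{W^j})_{j\le N},\qquad F(a,e,z)=a\sum_{j=1}^N\frac{e_j}{\max\{\eta,\ z_j/\operatorname{Vol}(W^j)\}}.$$

Then $F(A(u),E(y),m_f)=A(u)\mathbb 1_W(y)/\max\{\eta,\bar f(y)\}$. Put

$$\mathcal V_f(\pi)=\int\frac{A(u)}{f(y)}\,d\pi(u,y).$$

If $\pi\in\Pi(\mu_U,\mu_f)$ does not charge $B_r\times W^{\mathrm c}$, then

$$|\mathcal V_f(\pi)-J_f(\pi)|\le\int_{W\cap\mathcal Y}\Big|1-\frac f{\max\{\eta,\bar f\}}\Big|\le\int_{W\cap\mathcal Y}\Big(\mathbb 1_{\{f<\eta\}}+\frac{|f-\bar f|}\eta\Big)\le\frac{2\tau}n.\tag{11}$$

Let $c$ be the cost given by Proposition 8 with $\delta=\tau/n$.

*Step 3: a competitor.* Fix $f\in\mathcal P$. Order $W\cap\mathcal Y$ by decreasing $f$, breaking ties by the first coordinate. This gives nested sets $H_1\subseteq\dots\subseteq H_n$, where $H_i$ has mass $p_i$ and minimum volume among the subsets of $W$ with that mass.

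A set of mass $p_i+\beta$ has mass at least $p_i$ inside $W$. Therefore

$$\operatorname{Vol}(H_i)\le v_f(p_i+\beta)\le v_f(p_i)+\tau/n.$$

Couple the successive shells of the balls $B_{r_{p_i}}$ with the successive shells of the sets $H_i$. Couple $W^{\mathrm c}$ with a part of $V^{\mathrm c}$, and couple the rest arbitrarily. The resulting plan $\pi$ satisfies

$$\pi(V\times W^{\mathrm c})=0,\qquad n\mathcal V_f(\pi)=\sum_i\operatorname{Vol}(H_i).$$

*Step 4: conclusion.* By Proposition 8(a), the bound (11) applies to $\pi_f$ as well as to $\pi$. Together with Proposition 8(b), it gives

$$\sum_i\operatorname{Vol}\big(\mathcal C^c_{p_i}(f)\big)=n\mathcal V_f(\pi_f)\le n\mathcal V_f(\pi)+5\tau\le\sum_iv_f(p_i)+6\tau.$$

Each term on the left is at least $v_f(p_i)$, so each is at most $v_f(p_i)+6\tau$.

Given $p\in[\varepsilon,1-\varepsilon]$, let $p_i$ be the smallest grid level with $p_i\ge p$. The regions are nested, so

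$$\operatorname{Vol}\big(\mathcal C_p^c(f)\big)\le v_f(p_i)+6\tau\le v_f(p)+7\tau\le(1+\varepsilon)\,v_f(p).\qquad\square$$

## F NECESSITY OF COMPACTNESS

*Proof of Theorem 6.* If (b) holds, the closure of $\mathcal P$ is compact and lies between the envelopes. It is therefore contained in $\mathcal D(\mathcal Y)$, and Theorem 5 gives (a).

Assume (a), and take a sequence $f_n$ in $\mathcal P$. By the Dunford–Pettis theorem, we may assume that $f_n$ converges weakly in $L^1$ to a density $f$ with $g_-\le f\le g_+$. We show that the convergence is strong, which proves (b).

*Step 1: the minimum volume does not drop along the sequence.* We claim that

$$v_f(p)\le\liminf_nv_{f_n}(p)\qquad\text{for all }p\in(0,1).\tag{12}$$

Fix $p$, take $\varepsilon<\min\{p,1-p\}$, and let $c$ be given by (a). Pass to a subsequence that attains the lower limit and along which the optimal plans $\pi_n$ converge weakly to a plan $\pi\in\Pi(\mu_U,\mu_f)$. Cyclical monotonicity passes to the limit, so $\pi$ is $c$-optimal. By Lemma 1 it is induced by an a.e.-invertible map. Let $\mathcal C_n$ and $\mathcal C$ be the corresponding regions at level $p$.

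Since $\mu_U(\partial B_{r_p})=0$, the measures $f_n\mathbb 1_{\mathcal C_n}\,dy=\pi_n(B_{r_p}\times dy)$ converge weakly to $f\mathbb 1_{\mathcal C}\,dy$. Their densities are dominated by $g_+$, so they also converge weakly in $L^1$. Hence

$$\int_{\mathcal C\setminus\mathcal C_n}g_-\le\int_{\mathcal C}f_n-\int_{\mathcal C}f_n\mathbb 1_{\mathcal C_n}\longrightarrow0.$$

It follows that $\operatorname{Vol}(\mathcal C\cap\{g_-\ge s\})\le\liminf\operatorname{Vol}(\mathcal C_n)$ for every $s>0$. Letting $s\downarrow0$ gives

$$v_f(p)\le\operatorname{Vol}(\mathcal C)\le\liminf\operatorname{Vol}(\mathcal C_n)\le(1+\varepsilon)\liminf v_{f_n}(p).$$

Letting $\varepsilon\downarrow0$ proves (12).

*Step 2: strong convergence.* For any density $g$ and any $t>0$,

$$\int(g-t)_+=\sup_H\{\mu_g(H)-t\operatorname{Vol}(H)\}=\sup_{0\le p<1}\{p-t\,v_g(p)\}.$$

For an integer $J\ge1$, monotonicity of $v_{f_n}$ gives

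$$\int(f_n-t)_+\le\max_{0\le j<J}\Big\{\frac{j+1}J-t\,v_{f_n}(j/J)\Big\}.$$

Apply (12) and let $J\to\infty$. We obtain $\limsup_n\int(f_n-t)_+\le\int(f-t)_+$.

The set $\{f>t\}$ has finite volume, so weak convergence gives

$$\int_{\{f>t\}}(f_n-t)_+\ge\int_{\{f>t\}}(f_n-t)\longrightarrow\int(f-t)_+.$$

Subtracting,

$$\int_{\{f\le t\}}(f_n-t)_+\longrightarrow0\qquad\text{for every }t>0.\tag{13}$$

Fix $s>0$. On the set $\{(j-1)s<f\le js\}$ we have

$$(f_n-f)_+\le(f_n-js)_++\min\{s,g_+\}.$$

Summing over $1\le j\le J$ and using (13) yields

$$\limsup_n\int(f_n-f)_+\le\int\min\{s,g_+\}+\int_{\{f>Js\}}g_+.$$

The right-hand side tends to zero as $J\to\infty$ and then $s\downarrow0$. Hence $\|f_n-f\|_1=2\int(f_n-f)_+\to0$. □
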